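# How Often Should Training Switch Between High- and Low-Quality Data? Sharp Limits of Quality-Aware Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2026) optimize the batch size and data quality of one-pass SGD in power-law regression at a fixed small learning rate. One switch of quality is optimal in their model, and quality leaves the scaling exponent unchanged. We determine how far scheduling can go when the learning rate is also free. For every capacity exponent $\beta>1$, source exponent $0<s\le2$, and list of $D$ label-noise variances, we find the best worst-case risk of any predetermined schedule up to a factor $D^{o(1)}$. When $\beta>2$, clean and noisy data can be complements: interleaving them gives a better exponent than either source alone, any fixed mixture, or any pretraining-then-midtraining pipeline. We also find the exact trade-off with the number of stages. In the complementary regime, $S$ stages multiply the effective size of the noisy dataset by $S^2$ until the optimum is reached, so optimal schedules must switch polynomially often. The lower bounds come from a one-sided functional scaling law that holds for discrete SGD with arbitrarily large learning rates.

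## 1 Introduction

Training pipelines usually separate data by quality: a large noisy corpus comes first, and a small curated one follows. Zhu et al. (2026) support this design by minimizing a quality-aware functional scaling law (FSL). With a small constant learning rate, two fixed noise levels and a fixed high-quality fraction, they obtain the risk $D^{-s\beta/(1+s\beta)}$ in a noise-limited regime and $D^{-s}$ in a signal-limited regime. Two stages suffice in both. We ask: **how much more can any schedule extract from mixed-quality data, and how many stages does it need?**

Earlier work shows that the best data order depends on the learning rate (Song et al., 2015; Wen et al., 2026). Optimal learning-rate schedules under the FSL have been derived for one source under a stability constraint (Li et al., 2026). Wu et al. (2026) show that two sources can together have a better minimax exponent than either alone, but their gain requires different feature spectra. These results do not determine the best schedule for sources that differ only in label noise.

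We prove a lower bound for all learning rates, batch sizes and data orders (Section 3), and match it with an explicit schedule (Section 4). For example, take $s=1$ and $\beta=4$, which is noise-limited in the sense of Zhu et al. Suppose $D^{2/5}$ samples are clean and the rest have unit noise variance.

| Schedules allowed | Best excess risk |
|---|---|
| Bounded learning rates, any data order | $\Omega(D^{-4/5})$ |
| Any learning rates, $O(1)$ stages | $D^{-4/5+o(1)}$ |
| Any learning rates, $D^\zeta$ stages, $0\le\zeta\le 2/9$ | $D^{-\frac45(1+2\zeta)+o(1)}$ |
| All schedules | $D^{-52/45+o(1)}$ |

We make three contributions: a functional lower bound with no stability assumption (Theorem 3.1), the optimal risk for an arbitrary quality profile (Theorem 4.1), and the optimal risk for every number of stages (Theorem 4.3).

## 2 Preliminaries

**Notation.** Write $q:=s+1/\beta$ and assume $D\ge3$. The constants $c,C>0$ may change between lines. They, and all $o(1)$ terms in Theorems 4.1 and 4.3, depend only on $s$ and $\beta$.

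### 2.1 Feature-space linear regression

Features are $\phi\sim\mathcal N(0,H)$ with $H=\operatorname{diag}(\lambda_j)_{j\ge1}$, and the target is $\langle\phi,\theta^\star\rangle$.

**Assumption 2.1 (Capacity and source conditions).** For some $\beta>1$ and $0<s\le2$,
$$0<\lambda_j\le j^{-\beta},\qquad|\theta_j^\star|^2\le j^{-1}\lambda_j^{s-1}.$$

Let $\mathcal P$ be this class of instances. Our lower bounds use only the *shifted instances*
$$\lambda_j=(j+u)^{-\beta},\qquad|\theta_j^\star|^2=j^{-1}\lambda_j^{s-1},\qquad u\in[0,1),$$
which satisfy the two-sided power laws assumed by Zhu et al.

### 2.2 Data-quality model

There are $D$ independent samples. Sample $i$ has label $y_i=\langle\phi_i,\theta^\star\rangle+\epsilon_i$, with independent noise $\epsilon_i\sim\mathcal N(0,\sigma_i^2)$. The *quality profile* $(\sigma_i^2)_{i\le D}$ is arbitrary and known.

In the *two-level model*, $n\ge1$ samples have variance $\sigma_{\rm good}^2$ and $m=D-n\ge n$ samples have variance $\sigma_{\rm bad}^2>\sigma_{\rm good}^2\ge0$. These quantities may depend on $D$.

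### 2.3 One-pass SGD

A *schedule* consists of disjoint nonempty batches $I_1,\dots,I_K\subseteq\{1,\dots,D\}$ and learning rates $\eta_1,\dots,\eta_K>0$. It may depend on $s$, $\beta$ and the profile, and it may discard samples. Let $B_k=|I_k|$, and let $v_k$ be the mean of $\sigma_i^2$ over $I_k$. From $\theta_0=0$,
$$\theta_k=\theta_{k-1}-\frac{\eta_k}{B_k}\sum_{i\in I_k}(\langle\phi_i,\theta_{k-1}\rangle-y_i)\phi_i.$$

Put $e_{k,j}=\lambda_j\mathbb E(\theta_{k,j}-\theta_j^\star)^2$. We call $E_k=\sum_je_{k,j}$ the excess risk, omitting the usual factor $1/2$. At error $\delta=\theta-\theta^\star$, Wick's formula gives the gradient covariance $H\delta\delta^\top H+(\delta^\top H\delta+\sigma_i^2)H$ for sample $i$. Hence, exactly,
$$e_{k,j}=(1-\eta_k\lambda_j)^2e_{k-1,j}+\frac{\eta_k^2\lambda_j^2}{B_k}\,(e_{k-1,j}+E_{k-1}+v_k).\tag{1}$$

## 3 A Functional Lower Bound for All Learning Rates

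### 3.1 The lower bound

**Theorem 3.1 (Functional lower bound).** Fix any schedule, $T\ge1$ and $L\in[1,\sqrt T]$. Put $\tau=T/L^2$ and
$$\omega_k:=\frac1L\min\Big\{\frac{\eta_k}{\tau},\ 1,\ \frac{B_k}{\tau^{1/\beta}}\Big\}.$$
Then
$$\sup_{\mathcal P}E_K\ \ge\ c\,\underbrace{T^{-s}e^{-C\sum_k\omega_k}}_{\text{unlearned signal}}+c\,\underbrace{T^{1/\beta-2}\sum_k\frac{\eta_k^2v_k}{B_k}\,e^{-C\sum_{k'>k}\omega_{k'}}}_{\text{remaining noise}}.$$

Appendix A contains the proof. The quantity $\omega_k$ limits the progress of step $k$. Its last entry says that a step of size $\tau$ needs a batch of order $\tau^{1/\beta}$ to be fully effective, even with noiseless labels.

**Remark 3.2 (Relation to prior work).** The signal and noise decomposition follows Li et al. (2025) and Zhu et al. (2026), whose laws require small learning rates. Logarithmic potentials are a classical tool for deterministic matrix iterations (Driscoll et al., 1998). Here we apply one to the stochastic recursion (1), which produces the batch-size entry of $\omega_k$.

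### 3.2 The scheduling problem

Define
$$\mathcal E^\star:=\inf_{\text{schedules}}\ \sup_{\mathcal P}E_K.$$
In the two-level model, call a step *high-quality* if more than half of its batch is high-quality, and *low-quality* otherwise. A *stage* is a maximal run of steps of one kind. Let $\mathcal E_S^\star$ be the same infimum over schedules with at most $S\ge1$ stages.

A fixed mixture has one stage, and a monotone curriculum has at most two. Learning rates and batch sizes are unrestricted within each stage.

## 4 Optimal Data Schedule

### 4.1 Arbitrary quality profiles

Define
$$\boxed{\ \mathcal I(T,L):=\sum_{i=1}^D\frac1{T^{1/\beta}L^{1-2/\beta}+\sigma_i^2\,T^qL^{-2}}\ }$$
Let $T_\star$ be the largest $T\ge1$ such that $\mathcal I(T,L)\ge1$ for all $L\in[1,\sqrt T]$, with $T_\star=1$ if there is none. This condition is preserved when $T$ decreases. Taking $L=\sqrt T$ shows that $T_\star\le D^2$.

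**Theorem 4.1 (Optimal risk).** For every quality profile,
$$c\,T_\star^{-s}\le\mathcal E^\star\le D^{o(1)}\,T_\star^{-s}.$$

The lower bound is proved in Appendix B and the upper bound in Appendices C and D. The batch sizes in the construction tend to infinity, so a fixed minimum batch size changes nothing.

**Remark 4.2 (Bounded learning rates).** If all $\eta_k\le\bar\eta$, Appendix B also gives $\sup_{\mathcal P}E_K\ge cT^{-s}$ for every $T\ge1$ with
$$\sum_i(T/\bar\eta+\sigma_i^2T^q)^{-1}\le2.$$
The choice $T=\min\{\bar\eta D,(\sum_i\sigma_i^{-2})^{1/q}\}$ recovers both rates of Zhu et al. as lower bounds for discrete SGD. The choice $T=\max\{\bar\eta n,(m/\sigma_{\rm bad}^2)^{1/q}\}$ gives the first row of the table.

For one source of unit variance, Theorem 4.1 gives the exponent $\min\{2s,s/q\}$. Acceleration on one source is also available through momentum, memory or preconditioning (Ferbach et al., 2025; Yarotsky, 2025; Wan and Fang, 2026). The effects below require several sources.

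### 4.2 Main theory

**Theorem 4.3 (Optimal risk with $S$ stages).** In the two-level model, put
$$T_S:=\min\Big\{T_\star,\ \max\big\{n^2,\ (S^2m/\sigma_{\rm bad}^2)^{1/q}\big\}\Big\}.$$
For every integer $S\ge1$,
$$\frac{c}{\log^2D}\,T_S^{-s}\le\mathcal E_S^\star\le D^{o(1)}\,T_S^{-s}.$$

The proof is in Appendices B–D. The next two corollaries are derived in Appendix E.

**Corollary 4.4 (Interleaving changes the exponent).** Let $\beta>2$, $\sigma_{\rm bad}^2=1$ and $\sigma_{\rm good}^2\le D^{-2s}$. Let $n=\lceil D^\alpha\rceil$ and $S=\lceil D^\zeta\rceil$, where $0<\alpha<1$ and $\zeta\ge0$. Then $\mathcal E_S^\star=D^{-s\min\{2,\chi\}+o(1)}$, with
$$\chi=\max\left\{2\alpha,\ \frac1q,\ \min\Big\{\frac{1+2\zeta}q,\ \frac{\beta-2+2\alpha\beta}{q(\beta-2)+2}\Big\}\right\}.$$
In particular, a bounded number of stages is polynomially suboptimal exactly when
$$q>\tfrac12,\qquad\alpha>\frac1{1+s\beta},\qquad2\alpha(q-1)<1.$$

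For $s=1-1/\beta$ and $n=\lceil\sqrt D\rceil$, interleaving multiplies the exponent by $2-2/\beta$. The effect also extends beyond two levels.

**Corollary 4.5 (Every tier can matter).** For $\beta>2$ and any fixed $p\ge2$, there are profiles with $p$ noise levels such that deleting any one level increases $\mathcal E^\star$ by a factor $D^{\Omega(1)}$.

### 4.3 Interpreting the optimum

Informally, the optimal schedule contains about $L$ steps of size $T/L^2$ at each scale $L\in[1,\sqrt T]$. The two terms in the denominator of $\mathcal I$ describe what these steps need.

**Quantity.** Each step needs $(T/L^2)^{1/\beta}$ samples, so scale $L$ needs $T^{1/\beta}L^{1-2/\beta}$ in total.

**Quality.** Scale $L$ supplies a fraction $1/L$ of the total learning rate, so its label noise is discounted by $L^2$.

**The threshold $\beta=2$.** For $\beta\le2$, both demands are greatest at $L=1$, and one source in one stage attains the optimal exponent. For $\beta>2$, the longest steps need few but clean samples, while the short steps need many samples and tolerate noise. Long steps also amplify the error in the leading directions. A high-quality stage can therefore contain only a few of them before noisy data must be brought back to damp that error.

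## 5 Conclusion

One criterion determines the optimal exponent of predetermined one-pass SGD for every quality profile. When clean data are scarce and the spectrum decays quickly, that exponent can exceed what any bounded number of stages achieves. Theorem 4.3 gives the number of switches needed for each intermediate rate.

## Limitations

The lower bounds concern the last iterate under predetermined schedules, in the worst case over the shifted instances. They do not cover adaptive schedules, averaging, momentum or data reuse. We do not treat $s>2$.

The separation uses a high-quality fraction and a variance ratio that shrink with $D$, so it is consistent with the fixed-parameter results of Zhu et al. The construction takes very large steps and loses a factor $\exp(O((\log D)^{2/3}\log\log D))$. It establishes an asymptotic limit, and we make no empirical claim about language models.

## References

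- N. Agarwal, S. Goel, C. Zhang (2021). Acceleration via fractal learning rate schedules. arXiv:2103.01338.
- M. Croci, G. Rosilho de Souza (2022). Mixed-precision explicit stabilized Runge–Kutta methods for single- and multi-scale differential equations. *J. Comput. Phys.*
- T. Driscoll, K.-C. Toh, L. N. Trefethen (1998). From potential theory to matrix iterations in six steps. *SIAM Review*.
- D. Ferbach, K. Everett, G. Gidel, E. Paquette, C. Paquette (2025). Dimension-adapted momentum outscales SGD. arXiv:2505.16098.
- C. W. Gear, I. Kevrekidis (2003). Telescopic projective methods for parabolic differential equations. *J. Comput. Phys.*
- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan (2022). Big-step-little-step: Efficient gradient methods for objectives with multiple scales. arXiv:2111.03137.
- V. Lebedev, S. Finogenov (1971). Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.*
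- B. Li, F. Chen, Z. Huang, L. Wang, L. Wu (2025). Functional scaling laws in kernel regression: Loss dynamics and learning rate schedules. *NeurIPS*.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, L. Wu (2026). Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay. arXiv:2602.06797.
- T. Rivlin (1990). *Chebyshev Polynomials*. Wiley.
- E. Saff, V. Totik (1997). *Logarithmic Potentials with External Fields*. Springer.
- S. Song, K. Chaudhuri, A. Sarwate (2015). Learning from data with heterogeneous noise using SGD. arXiv:1412.5617.
- H. Wan, C. Fang (2026). Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.
- H. Wen, K. Luo, T. Yan, W. Chen, K. Lyu (2026). Data schedules and learning rate schedules should be designed together. arXiv:2610.29348.
- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli (2026). When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.
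- D. Yarotsky (2025). Corner gradient descent. arXiv preprint.
- Z. Zhu, X. Wang, S. Wu, J. Fu, X. Liu (2026). How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698.

## A Proof of Theorem 3.1

For $y=j+u\ge1$, let $e_k(y)$ be $e_{k,j}$ on the instance with shift $u$. The corresponding eigenvalue is $y^{-\beta}$. Write $E_k(u)$ for the risk on that instance.

Let $X$ have the arcsine density
$$f_X(x)=\frac1{\pi\sqrt{(x-\tau)(\tau+T-x)}}\quad\text{on }[\tau,\tau+T]\subseteq[1,2T].$$
We use the classical formulas for $V(\eta)=\mathbb E\log|X-\eta|$ (Saff and Totik, 1997). This function is continuous, equals $\log(T/4)$ on $[\tau,\tau+T]$, and is at least that value elsewhere. For $\eta<\tau$,
$$V'(\eta)=-\big((\tau-\eta)(\tau+T-\eta)\big)^{-1/2}.$$

Put $Y=X^{1/\beta}$, with density $f$, and define the geometric mean
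$$G_k:=\exp\mathbb E\log e_k(Y).$$
By (1) and induction, $e_k(Y)$ is bounded above and away from zero, so $0<G_k<\infty$.

**Step 1: the endpoints.** Since $e_0(Y)\ge X^{-q}$, we have $G_0\ge(2T)^{-q}$. Next,
$$-\mathbb E\log f_X(X)=\log\pi+\tfrac12V(\tau)+\tfrac12V(\tau+T)=\log(\pi T/4).$$
As $f(Y)=\beta X^{1-1/\beta}f_X(X)$, it follows that $\exp\mathbb E\log f(Y)\le CT^{-1/\beta}$. Jensen's inequality applied to $e_K(Y)/f(Y)$ gives
$$G_K\le CT^{-1/\beta}\int_1^\infty e_K(y)\,dy=CT^{-1/\beta}\int_0^1E_K(u)\,du.\tag{2}$$

**Step 2: one update.** Write $\eta=\eta_k$, $B=B_k$ and $z=\min\{1,\eta/\tau\}$. Define $\psi(j+u)=e_{k-1}(j+u)/E_{k-1}(u)$, so that $\int_1^\infty\psi=1$. By (1), almost surely,
$$e_k(Y)\ge\Phi\,e_{k-1}(Y)+\frac{\eta^2v_k}{4BT^2},\qquad\Phi:=\Big(1-\frac\eta X\Big)^2\Big(1+\frac{\eta^2}{B(X-\eta)^2\psi(Y)}\Big).$$
The first factor of $\Phi$ satisfies
$$\mathbb E\log(1-\eta/X)^2=2(V(\eta)-V(0))\ge-\frac2{\sqrt T}\int_0^{z\tau}\frac{dt}{\sqrt{\tau-t}}\ge-\frac{4z}L.$$

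For the second factor, consider the interval $[\tau^{1/\beta},(2\tau)^{1/\beta}]$. Its length is $N\ge\tau^{1/\beta}(\log2)/\beta$, and on it $f\ge\beta/(\pi L\tau^{1/\beta})$. By Markov's inequality, $\psi\le2/N$ on a subset of length at least $N/2$. The variable $Y$ lies in this subset with probability at least $1/(10L)$, and there $\eta/|X-\eta|\ge z/3$. The second factor is at least $1$ everywhere, so
$$\mathbb E\log\Phi\ge\frac1L\Big[-4z+\frac1{10}\log\Big(1+\frac{z^2N}{18B}\Big)\Big].$$

If $zN/B\ge18e^{40}$, the bracket is nonnegative, because $\log(1+e^{40}z)\ge40z$ on $[0,1]$ by concavity. Otherwise $z\le CB\tau^{-1/\beta}$, so $z/L\le C\omega_k$. In both cases $\mathbb E\log\Phi\ge-C\omega_k$.

**Step 3: iteration.** Geometric means are superadditive:
$$e^{\mathbb E\log(U+U')}\ge e^{\mathbb E\log U}+e^{\mathbb E\log U'}.$$
This follows from Jensen's inequality for $U/(U+U')$ and $U'/(U+U')$. Hence
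$$G_k\ge e^{-C\omega_k}G_{k-1}+\frac{\eta_k^2v_k}{4B_kT^2}.$$
Iterating and applying (2) proves the theorem. ∎

## B Proof of the Lower Bounds

**Step 1: separating label noise from progress.** Put $x_k=T^{q-2}\eta_k^2v_k/B_k$. We claim that
$$\omega_k\le x_k+a_k\text{ with }a_k\ge0\text{ for all }k\quad\Longrightarrow\quad\sup_{\mathcal P}E_K\ge cT^{-s}e^{-C\sum_ka_k}.\tag{3}$$
Take $C\ge1$ in Theorem 3.1. After factoring out $cT^{-s}e^{-C\sum a_k}$, its right side is at least
$$e^{-C\sum_kx_k}+\sum_kx_ke^{-C\sum_{k'>k}x_{k'}}.$$
This is at least $1/C$, since $x_k\ge(1-e^{-Cx_k})/C$ and the resulting sum telescopes. That proves (3).

When $v_k>0$, the arithmetic–geometric mean inequality also gives
$$\omega_k\le\frac{\eta_kL}T\le x_k+\frac{B_kL^2}{v_kT^q}.\tag{4}$$

**Step 2: Theorem 4.1 and Remark 4.2.** By definition, $\omega_k\le B_k/(T^{1/\beta}L^{1-2/\beta})$. Together with (4), this allows
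$$a_k=\frac{2B_k}{T^{1/\beta}L^{1-2/\beta}+v_kT^qL^{-2}}.$$
Convexity in the variance gives $\sum_ka_k\le2\mathcal I(T,L)$. For $T=2T_\star$, some $L\in[1,\sqrt T]$ has $\mathcal I(T,L)<1$. Thus (3) yields $\mathcal E^\star\ge cT_\star^{-s}$.

For Remark 4.2, repeat the argument with $L=1$ and $\omega_k\le\bar\eta B_k/T$.

**Step 3: no run of steps can amplify too much.**

**Lemma B.1.** Suppose $E_K\le1$ on every shifted instance. For any run of consecutive steps, the polynomial $P(\lambda)=\prod_k(1-\eta_k\lambda)$ satisfies $|\lambda^2P(\lambda)|\le D^C$ on $[0,1]$.

*Proof.* Fix a shift. Put $M=\lceil4^{\beta+1}D\rceil$, $F_k=\sum_{M\le j<2M}e_{k,j}$ and $\xi_k=\eta_kM^{-\beta}$. The eigenvalues in this sum lie in $[(2M)^{-\beta},M^{-\beta}]$, so (1) gives
$$F_k\ge(1-2\xi_k)F_{k-1}+\frac{4D}{B_k}\xi_k^2E_{k-1}\ge\Big(1-\frac{B_k}{2D}\Big)F_{k-1}+2\xi_k^2E_{k-1}.$$
For the second inequality, use $E_{k-1}\ge F_{k-1}$ on half of the last term and complete the square. Since $\prod_k(1-B_k/2D)\ge1/2$, for all $k$ we get
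$$E_k\ge F_0/2\ge D^{-C},\qquad\xi_k^2E_{k-1}\le F_K\le1.\tag{5}$$

Call a step *tiny* if $\eta_k\le1/(4D)$. A run of tiny steps reduces each $e_{k,j}$ by a factor of at most $2$.

To bound $E_k$ above, look at the first non-tiny step after $k$ and apply (5). If there is none, use $E_K\le1$. This gives $E_k\le D^C$.

To bound $e_{k,j}$ below, look at the last non-tiny step up to $k$. By (1) and (5), it injects at least $D^{-C}\lambda_j^2$. If there is none, use $e_{0,j}\ge\lambda_j^q$. This gives $e_{k,j}\ge D^{-C}\lambda_j^4$.

By (1), the error in coordinate $j$ after the run is at least $P(\lambda_j)^2$ times the error before it. Hence $\lambda_j^4P(\lambda_j)^2\le D^C$. Every $\lambda\in(0,1]$ is an eigenvalue of some shifted instance, which proves the lemma. ∎

**Step 4: Theorem 4.3.** Consider a schedule with at most $S$ stages, and choose
$$L=\min\{n,S\log D\},\qquad T=\max\{n^2,(L^2m/\sigma_{\rm bad}^2)^{1/q}\}.$$
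Then $1\le L\le\sqrt T$. By Step 2 and $2s/q\le2$, it suffices to prove $\sup_{\mathcal P}E_K\ge cT^{-s}$. We may assume $\sup_{\mathcal P}E_K\le1$. We may also assume $T\le D^2$, since otherwise Step 2 applies.

A low-quality step has $v_k\ge\sigma_{\rm bad}^2/2$. For these steps, take $a_k$ to be the last term of (4). Their sum is at most $2D/m\le4$.

For high-quality steps, take $a_k=\omega_k$. There are at most $n$ such steps, so their sum is at most $1$ if $L=n$.

Suppose instead that $L=S\log D$. Chebyshev's extremal inequality (Rivlin, 1990) states that a real polynomial $Q$ of degree $d$ satisfies, for $t\ge0$,
$$|Q(-t)|\le\mathsf T_d(1+2t)\max_{[0,1]}|Q|\le e^{2d\sqrt t}\max_{[0,1]}|Q|,$$
where $\mathsf T_d$ is the Chebyshev polynomial. For a stage of $d$ steps, apply this to $\lambda^2P(\lambda)$ at $t=1/\tau$. Lemma B.1 and $1\le\tau\le D^2$ give
$$\sum_{k\in\text{stage}}\min\{1,\eta_k/\tau\}\le2\log P(-1/\tau)\le C\log D+\frac{4d}{\sqrt\tau}.$$
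Summing over the high-quality stages,
$$\sum_{k\text{ high-quality}}\omega_k\le\frac{CS\log D}L+\frac{4n}{\sqrt T}\le C.$$
Now (3) completes the proof. ∎

## C Construction of the Interleaved Schedule

We use the Chebyshev ordering of Lebedev and Finogenov (1971); see also Agarwal et al. (2021). Nesting long steps with damping steps appears in Gear and Kevrekidis (2003) and Kelner et al. (2022). Using less accurate evaluations for stabilization has an analogue in Croci and Rosilho de Souza (2022). The task here is to control the multiplicative noise when each level uses data of a different quality.

Take $D$ large and set $R=\exp((\log D)^{1/3})$. Let $d$ be the power of two in $[\sqrt R\log D,\,2\sqrt R\log D)$. Put
$$A=R^{4\log_2d},\quad J=\lceil2\log_2D\rceil,\quad N_1=4d+1,\quad N_2=2J+1,\quad\Gamma=144N_1N_2.$$
Then $A=D^{o(1)}$, $\Gamma=O(\sqrt R\log^2D)$ and $\Gamma\le R/2$.

### C.1 Two lemmas

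**Lemma C.1.** There are $\gamma_1,\dots,\gamma_{2d}\in[1,R]$ such that products of the factors $1-x/\gamma_i$ obey the following bounds in absolute value.

1. On $[0,R]$, every prefix and every suffix is at most $1$.
2. On $[0,R]$, every consecutive product is at most $A$.
3. On $[1,R]$, the full product is at most $D^{-2}$.

*Proof.* On $[0,1]$ every factor lies in $[0,1]$, so consider $[1,R]$. Put $z=(R+1-2x)/(R-1)$ and $z_0=(R+1)/(R-1)$. For $|a|\le1$, define
$$Q_{p,a}(x)=\frac{\mathsf T_p(z)-a}{\mathsf T_p(z_0)-a}.$$
The identity $\mathsf T_{2p}=2\mathsf T_p^2-1$ gives $Q_{2p,a}=Q_{p,-a'}Q_{p,a'}$, where $a'=\sqrt{(1+a)/2}$. Split $Q_{d,0}$ recursively in this order. The leaves of the resulting binary tree have the form $1-x/\gamma$ with $\gamma\in[1,R]$.

Every node is bounded by $2/(z_0-1)\le R$. Every left child is bounded by $(1+a')/(\mathsf T_p(z_0)+a')\le1$. The root is bounded by $1/\mathsf T_d(z_0)\le2e^{-2d/\sqrt R}\le1/D$.

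A proper prefix of the leaves is a product of left children, so it is bounded by $1$. A consecutive product uses at most $2\log_2d$ nodes, so it is bounded by $\sqrt A$.

Now follow this list by its reverse. Claims 2 and 3 are immediate. A prefix that reaches the second half is bounded by $\sqrt A/D\le1$, and suffixes follow by symmetry. ∎

A *block* is a finite sequence of steps, and its polynomial is $P(\lambda)=\prod(1-\eta\lambda)$. We identify a function of $\lambda$ with its values at $(\lambda_j)$. A block has *envelope* $(h,g,\nu)$ if (1) maps every nonnegative summable input $e$ to an output that is coordinatewise at most
$$P^2e+h\,(\langle g,e\rangle+\nu).$$
For $w>0$, the envelope $(h/w,wg,w\nu)$ is equivalent.

**Lemma C.2 (Composition).** Concatenate $N$ blocks with nonnegative envelopes $(h^{(i)},g^{(i)},\nu^{(i)})$. Let $P_{<i}$, $P_{>i}$ and $P_{i,i'}$ be the polynomials of the blocks strictly before $i$, strictly after $i$, and strictly between $i$ and $i'$. Suppose that for all $i$ and all $i'>i$,
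$$P_{>i}^2h^{(i)}\le h,\qquad P_{<i}^2g^{(i)}\le g,\qquad\nu^{(i)}\le\nu,\qquad\langle g^{(i')},P_{i,i'}^2h^{(i)}\rangle\le1/N.$$
Then the concatenation has envelope $(h,3Ng,3N\nu)$.

*Proof.* Iterate the envelope bounds from the input $e$, and let $z_i$ be the scalar multiplying $h^{(i)}$. With $z=\langle g,e\rangle+\nu$, the hypotheses give $z_{i'}\le z+N^{-1}\sum_{i<i'}z_i$. Thus $z_i\le(1+1/N)^Nz\le3z$. The output is at most $P^2e+h\sum_iz_i$. ∎

### C.2 The recursion

Let $r\ge1$ with $R^r\le D^2$. At level $\ell\in\{1,\dots,r\}$, we use batches of $b_\ell$ fresh samples of variance at most $\bar v_\ell$. Write $\mathcal G_\ell(\eta)$ for one such step with learning rate $\eta$.

Let $\mathcal A_0(t)$ be empty for $0<t\le1$. For $0<t\le R^\ell$, define, in order of execution,
$$\mathcal C_\ell(t)=\mathcal A_{\ell-1}(\tfrac tR)\ \mathcal G_\ell(\tfrac t{\gamma_1})\ \mathcal A_{\ell-1}(\tfrac tR)\cdots\mathcal G_\ell(\tfrac t{\gamma_{2d}})\ \mathcal A_{\ell-1}(\tfrac tR),$$
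$$\mathcal A_\ell(t)=\mathcal C_\ell(2^{-J}t)\cdots\mathcal C_\ell(t/2)\ \mathcal C_\ell(t)\ \mathcal C_\ell(t/2)\cdots\mathcal C_\ell(2^{-J}t).$$
The second line adds a warmup and a decay at every level.

Put $h_t(\lambda)=\min\{1,t\lambda\}^2$ and $g_t(\lambda)=h_t(\lambda)/(t\lambda)^2$. Comparison with an integral gives
$$\sum_jh_t(\lambda_j)\le2t^{1/\beta}.\tag{6}$$
Set $\mu_0=\nu_0=0$ and
$$\mu_\ell=\Gamma\Big(\frac2{b_\ell}+\frac{\mu_{\ell-1}}{R^2}\Big),\qquad\nu_\ell=\Gamma\Big(\frac{\bar v_\ell}{b_\ell}+\frac{\nu_{\ell-1}}{R^2}\Big).$$

**Lemma C.3.** Suppose $b_\ell\ge4\Gamma A^2R^4R^{\ell/\beta}$ for all $\ell$. Then
$$\mu_\ell R^{\ell/\beta}\le A^{-2}R^{-4},\tag{7}$$
and $\mathcal A_\ell(t)$ has envelope $(h_t,\mu_\ell g_t,\nu_\ell)$. For $\lambda\in(0,1]$, its polynomial satisfies
$$|P(\lambda)|\le1,\qquad|P(\lambda)|\le D^{-2}\ \text{ if }t\lambda>1.\tag{8}$$

*Proof.* Inequality (7) follows by induction, since $\Gamma R^{1/\beta-2}\le1/2$. The other claims are trivial at level $0$. Assume them at level $\ell-1$, and put $\mu'=\mu_\ell/\Gamma$, $\nu'=\nu_\ell/\Gamma$ and $x=t\lambda\le D^2$.

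**Step 1: the block $\mathcal C_\ell(t)$.** Its $N_1$ pieces alternate between sub-blocks and single steps. By the induction hypothesis and (1), they have the respective envelopes
$$\big(\min\{x,R\}^2,\ \mu'\min\{1,R/x\}^2,\ \nu'\big)\qquad\text{and}\qquad(x^2,\ \mu',\ \nu').$$
We claim that $\mathcal C_\ell(t)$ satisfies (8), and that pointwise
$$P_{>i}^2h^{(i)}\le\min\{x,R\}^2,\qquad P_{<i}^2g^{(i)}\le\mu',\qquad g^{(i')}P_{i,i'}^2h^{(i)}\le\mu'A^2R^4h_t.\tag{9}$$

For $x\le R$, every sub-block polynomial is bounded by $1$, and the claims follow from Lemma C.1.

For $x>R$, each step polynomial is bounded by $x$, and each sub-block polynomial by $D^{-2}\le1/x$. We count the two kinds of piece.

- The full product has one extra sub-block, which gives (8).
- The suffix after a step has one extra sub-block, and the suffix after a sub-block is balanced. This gives the first bound in (9).
- Every prefix has at least as many sub-blocks as steps. This gives the second bound.
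- Let $a$ be the indicator that piece $i$ is a step, and $a'$ the indicator that piece $i'$ is a sub-block. Then $h^{(i)}\le R^2x^{2a}$, $g^{(i')}\le\mu'R^2x^{-2a'}$ and $|P_{i,i'}|\le x^{a'-a}$. This gives the third bound.

By (6) and (7), the third bound sums over the spectrum to at most $2/\Gamma\le1/N_1$. Lemma C.2 shows that $\mathcal C_\ell(t)$ has envelope
$$\big(\min\{t\lambda,R\}^2,\ \mu'',\ \nu''\big),\qquad\mu''=3N_1\mu',\quad\nu''=3N_1\nu'.$$

**Step 2: the block $\mathcal A_\ell(t)$.** Property (8) is inherited from its pieces. Index them by $-J\le i\le J$, and put $u_i=2^{-|i|}t$ and $w_i=4^{\min\{i,0\}}$. Give piece $i$ the equivalent envelope
$$(H_i,\ w_i\mu'',\ w_i\nu''),\qquad H_i=w_i^{-1}\min\{u_i\lambda,R\}^2.$$
If $u\le t$ and a product $P$ of piece polynomials includes that of $\mathcal C_\ell(u/2)$, then
$$(u\lambda)^2P(\lambda)^2\le4h_t(\lambda).\tag{10}$$
This is immediate if $u\lambda\le2$, and otherwise follows from (8). For $u=2^{-J}t\le1$, it holds for any product of piece polynomials. We check the hypotheses of Lemma C.2.

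- *Suffixes.* Apply (10) with $u=t$ for $i\le0$ and with $u=u_i$ for $i>0$. This gives $P_{>i}^2H_i\le4h_t$.
- *Prefixes.* Apply (10) with $u=t$ for $i\ge0$ and with $u=u_i$ for $i<0$. Dividing by $(t\lambda)^2$ gives $w_iP_{<i}^2\le4g_t$.
- *Cross terms.* If $i\ge-1$ or $i'=i+1$, then $w_{i'}/w_i\le4$, so $w_{i'}H_i\le4R^2h_t$. Otherwise put $p=\min\{i',0\}$. Then $w_{i'}H_i\le(u_p\lambda)^2$, and piece $p-1$, which is $\mathcal C_\ell(u_p/2)$, lies strictly between $i$ and $i'$. So (10) gives $w_{i'}P_{i,i'}^2H_i\le4h_t$.

By (6) and (7), each cross term is at most $8R^2\mu''R^{\ell/\beta}\le1/N_2$. Lemma C.2 yields the envelope $(4h_t,\,12N_2\mu''g_t,\,3N_2\nu'')$, which implies $(h_t,\mu_\ell g_t,\nu_\ell)$. ∎

## D Proof of the Upper Bounds

Put $r_{\max}=2(\log D)^{2/3}$ and
$$Z=\max\{4\Gamma A^2R^4,\ \Gamma(\Gamma/\sqrt R)^{r_{\max}}\}.$$
Then $r_{\max}\le Z=D^{o(1)}$. Fix $T_0\in[1,D^2]$ and $1\le W\le11Z^4$. Say that a set of $n'$ samples, all of variance at most $\bar v$, *serves* the scale $L$ if
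$$Wn'\ge T_0^{1/\beta}L^{1-2/\beta}+\bar v\,T_0^qL^{-2}.\tag{11}$$

**Step 1: serving every scale suffices.** Suppose each $L\in[1,\sqrt{T_0}]$ is served by some set. We construct a schedule with risk at most $D^{o(1)}T_0^{-s}$.

Let $T=R^r$ be the largest power of $R$ not exceeding $T_0/(2WZ^3)^\beta$. If $r<1$, then $T_0=D^{o(1)}$ and the empty schedule suffices. Otherwise $1\le r\le r_{\max}$. For each level, put $L_\ell=R^{(r-\ell)/2}$ and choose a set serving $L_\ell$, with size $n_\ell$ and variance bound $\bar v_\ell$.

By (11), $n_\ell\ge2Z^3L_\ell R^{\ell/\beta}$. Therefore
$$b_\ell:=\Big\lfloor\frac{n_\ell}{Z^2L_\ell}\Big\rfloor\ge\frac{n_\ell}{2Z^2L_\ell}\ge ZR^{\ell/\beta},$$
and Lemma C.3 applies. The schedule is $\mathcal A_r(T)$.

It has at most $\Gamma^{r-\ell+1}\le ZL_\ell$ steps of level $\ell$, which consume at most $n_\ell/r$ samples. The chosen sets may overlap, so allocate samples to the levels in increasing order of $n_\ell$. The levels allocated before $\ell$ use at most $(r-1)n_\ell/r$ samples, leaving enough for level $\ell$. No sample is reused.

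Unrolling the definition of $\nu_r$ and applying (11),
$$\nu_r\le\sum_\ell\frac{Z\bar v_\ell}{L_\ell^3b_\ell}\le2Z^3\sum_\ell\frac{\bar v_\ell}{n_\ell L_\ell^2}\le2Z^4WT_0^{-q}.$$
Since $s\le2$, we have $g_T(\lambda)\lambda^s\le\min\{T^{-s},\lambda^s\}$. Thus
$$\langle g_T,e_0\rangle\le\sum_jj^{-1}\min\{T^{-s},j^{-s\beta}\}\le CT^{-s}\log D.$$
By (8), $P^2\le g_T$. Summing the envelope of Lemma C.3 with (6) and (7) gives, on every instance in $\mathcal P$,
$$E_K\le3\langle g_T,e_0\rangle+2T^{1/\beta}\nu_r\le D^{o(1)}T_0^{-s}.$$

**Step 2: Theorem 4.1.** The case $T_\star=1$ is trivial, so let $T_0=T_\star>1$. Sort the variances increasingly. For each $L$, the terms of $\mathcal I(T_0,L)$ sum to at least $1$. Hence, for some $i$, the $i$-th term is at least $1/(i(1+\log D))$. The $i$ cleanest samples then serve $L$ with $W=1+\log D$, and Step 1 applies.

**Step 3: Theorem 4.3.** Let $T_0=T_S$, which we may assume exceeds $1$. Then $\mathcal I(T_0,L)\ge1$ for all $L\in[1,\sqrt{T_0}]$. It follows that one of the two sources serves each $L$ with $W=2$, and that
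$$T_0^{1/\beta}L^{1-2/\beta}\le D\le2m.\tag{12}$$

*Case 1: $T_0\le n^2$.* Take a source that serves $L=1$ with $W=2$. Its size is $n'\ge n$. For every $L$, the first term of (11) is at most $\max\{T_0^{1/\beta},\sqrt{T_0}\}\le2n'$, and the second is at most $2n'$. This source therefore serves all scales with $W=4$, and the schedule has one stage.

*Case 2: $T_0^q\le S^2m/\sigma_{\rm bad}^2$.* Take $W=2+9Z^4$. By (12), the low-quality source serves every $L\ge S/(3Z^2)$. Use it on all such levels. The remaining levels contain at most $rZ\cdot S/(3Z^2)\le S/3$ steps in total. The schedule thus has at most $2\lfloor S/3\rfloor+1\le S$ stages. ∎

## E Proofs of the Corollaries

**Corollary 4.4.** Dividing $T$ by $a\ge1$ multiplies $\mathcal I(T,L)$ by at least $a^{1/\beta}$. Constant factors in $\mathcal I$ therefore change $T_\star$ only by constant factors, and we ignore them.

For $T\le D^2$, the high-quality samples contribute at least $1$ exactly when
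$$L\le L_+:=(n^\beta/T)^{1/(\beta-2)}.$$
The low-quality samples do so exactly when
$$L\ge L_-:=(T^q/D)^{1/2}.$$
These ranges cover $[1,\sqrt T]$ if and only if $L_+\ge\sqrt T$, or $L_-\le1$, or $L_-\le L_+$. Hence, up to constants,
$$T_\star=\min\Big\{D^2,\ \max\big\{n^2,\ D^{1/q},\ (D^{\beta-2}n^{2\beta})^{1/(q(\beta-2)+2)}\big\}\Big\}.$$
Theorem 4.3 now gives the stated exponent.

The last term is polynomially larger than $D^{1/q}$ exactly when $\alpha\beta q>1$, and polynomially larger than $n^2$ exactly when $2\alpha(q-1)<1$. The cap $D^2$ leaves room for a gain exactly when $q>1/2$. ∎

**Corollary 4.5.** For large $T$, put $L_i=T^{i/(2p)}$. Give tier $i\in\{1,\dots,p\}$
$$n_i=\lceil2T^{1/\beta}L_i^{1-2/\beta}\rceil\ \text{ samples of variance }\ \frac{n_iL_{i-1}^2}{2T^q}.$$
Then $D$ is of order $\sqrt T$. Tier $i$ contributes at least $1$ to $\mathcal I(T,L)$ on $[L_{i-1},L_i]$, so $T_\star\ge T$.

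Delete tier $i$ and take $L=\sqrt{L_{i-1}L_i}$. Each earlier tier contributes at most $3(L_{i-1}/L)^{1-2/\beta}$, and each later tier at most $2(L/L_i)^2$. Thus $\mathcal I(T,L)\le T^{-\delta}$ for some $\delta>0$.

For a sufficiently small fixed $\delta'>0$, the horizon $T'=T^{1-\delta'}$ satisfies $L\le\sqrt{T'}$ and $\mathcal I(T',L)\le T^{q\delta'-\delta}<1$. The remaining samples therefore have $T_\star\le T'$, and Theorem 4.1 gives the claim. ∎
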